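# Does the Multiclass Universum SVM Guess at Random on the Universum?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the multiclass Universum SVM (MU-SVM) spreads its predicted labels evenly over the universum, as its frequency plots suggest. For the Gaussian kernel and $\Delta=0$ we prove that it does. As the size and the total weight $\lambda$ of the universum grow, the label of an unseen universum point becomes uniform and independent of the point, at the sharp rate $\log\log\lambda/\log\lambda$. We also show that, for three or more classes, this property singles out the MU-SVM loss among homogeneous polyhedral and nondegenerate smooth symmetric convex losses. In particular, cross-entropy to the uniform distribution does not have it.

## 1 Introduction

Many classifiers are trained with extra examples that belong to none of the classes. In Universum learning [4, 5] the classifier is asked to stay undecided on them. Dhar, Ramakrishnan, Cherkassky and Shah [1] carried this idea over to the Crammer–Singer multiclass SVM [6]. They explain the resulting method, MU-SVM, with two kinds of plots. The histograms of projections show the universum scores shrinking towards zero. The frequency plots show the predicted labels of the universum becoming uniform.

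The training objective asks for the first effect only, and the first does not imply the second: multiplying all scores by a small positive number changes no label. Later work on MU-SVM gives further leave-one-out bounds [2] and a bound on the Natarajan dimension [3]. Work on neural networks encourages [7, 8] or guarantees [9] nearly uniform *confidences* on outliers, which is again a statement about scores. To our knowledge, it has not been asked whether the *labels* must become uniform, or which losses make them so.

Our starting point is a classical mechanism: the optimality conditions of a piecewise linear loss balance the cells on which it is linear. This gives the quantile property of regression [10, 11], power diagrams with prescribed masses [12], and mean independence in vector quantile regression [13]. Theorem 1 below is the version for MU-SVM. The main work lies in reaching unseen samples, whose scores vanish, and in proving a converse.

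This paper makes three contributions: 1) for any kernel, we bound the unevenness of the labels by the normalized training objective and the mass of ties; 2) for the Gaussian kernel, we prove that labels equidistribute on unseen universum samples, with matching upper and lower rates; and 3) we show that other losses fail, and compute the share of the universum that they give to one class in an explicit example.

Section 2 recalls MU-SVM. Section 3 states the results, and Section 4 relates them to the published experiments. Section 5 concludes. All proofs are in the appendix.

## 2 Multiclass Universum SVM

Fix training samples $(x_i,y_i)_{i=1}^n$ with distinct $x_i\in\mathbb R^d$, in which each of $L\ge2$ classes occurs. Let $\mathcal H$ be the Hilbert space of a kernel $K$. For $f=(f_1,\dots,f_L)\in\mathcal H^L$ put $\|f\|^2=\sum_l\|f_l\|^2$ and
$$\xi_i(f)=\max_{l\ne y_i}\,[1+f_l(x_i)-f_{y_i}(x_i)]_+ .$$

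A *universum loss* is a convex function $\phi:\mathbb R^L\to[0,\infty)$ with $\phi(0)=0$ that is unchanged by permuting the scores or adding a constant to all of them. For a probability measure $\nu$ we study
$$V=\min_f J(f),\qquad J(f)=\tfrac12\|f\|^2+C\sum_{i=1}^n\xi_i(f)+\lambda\int\phi(f)\,d\nu. \tag{1}$$
The value $C=\infty$ denotes the hard margin, which we then assume feasible. The minimizer is unique and satisfies $\sum_lf_l=0$. In training, $\nu$ is the empirical measure $\mu_m$ of $m$ universum samples.

Two losses appear in [1]:

- Equation (2) of [1] has one slack per universum sample. Its loss is $[\max_lv_l-\min_lv_l-\Delta]_+$.
- Equation (4) and Algorithm 1 of [1] have $L$ slacks per universum sample. Their loss is $\sum_k[\max_lv_l-v_k-\Delta]_+$.

They are treated as equivalent in [1], but they differ for $L\ge3$. The longer version [2] adopts the second, and we reserve the name MU-SVM for it. At $\Delta=0$, with universum cost $C^*$, it is (1) with
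$$\phi_0(v)=\max_lv_l-\frac1L\sum_lv_l,\qquad\lambda=C^*mL .$$
The rule $C^*/C=n/(mL)$ of [1] becomes $\lambda=Cn$. The function $\phi_0$ has also been used on labeled data, in place of label smoothing [14].

## 3 Predicted Labels on the Universum

### 3.1 A bound for any kernel

Let $R_l$ be the set where $f_l$ is the only largest score. Let $E_l$ be the set where $f_l$ is tied for largest.

**Theorem 1.** *Let $f$ solve (1) with $\phi=\phi_0$, where $\int\sqrt{K(x,x)}\,d\nu<\infty$. For every class $l$ and every $h\in\mathcal H$,*
$$\Big|\int\Big(\mathbb 1_{R_l}-\frac1L\Big)h\,d\nu\Big|\le\int_{E_l}|h|\,d\nu+\frac{2V\max_i|h(x_i)|+\sqrt{2V}\,\|h\|}{\lambda}.$$

**Corollary 1.** *If $K-1$ is also a kernel and $r=2V/\lambda$, then $|\nu(R_l)-1/L|\le\nu(E_l)+r+\sqrt{r/\lambda}$.*

**Proof** See Appendix A.1.

When $\lambda=Cn$, the ratio $V/\lambda$ is the mean training slack, plus the mean universum loss, plus $\|f\|^2/2\lambda$. So at the optimum, narrow histograms together with small slacks and norm force a flat frequency plot, up to ties. The bound does not involve the dimension.

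### 3.2 Unseen universum samples

**Assumption 1.** *The kernel is $K(x,x')=\exp(-\gamma|x-x'|^2)$ with $\gamma$ fixed. The universum samples are i.i.d. from a distribution $\mu$ with bounded density and compact support.*

**Assumption 2.** *As $m\to\infty$ we have $\lambda\to\infty$, $\log\lambda=O(\log m)$ and $\lambda/n\le C\le\infty$.*

This covers the hard margin, and the rule $\lambda=Cn$ with growing $C$. The training points may lie inside or outside the support of $\mu$.

**Definition 1** (Label discrepancy). Set
$$\operatorname{disc}(f)=\max_l\ \sup_h\Big|\int\Big(\mathbb 1_{R_l}-\frac1L\Big)h\,d\mu\Big|,$$
where $h$ ranges over the 1-Lipschitz functions with $|h|\le1$.

The choice $h=1$ measures the frequency plot on fresh samples. The other choices measure how much the label depends on the location. Throughout we write
$$N=\log\lambda/\log\log\lambda .$$

**Theorem 2.** *Under Assumptions 1 and 2, let $f$ solve (1) with $\phi=\phi_0$ and $\nu=\mu_m$. There are constants $c,c'>0$ such that for all large $m$, with probability at least $1-m^{-2}$, the training error is zero and*
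$$c/N\le\operatorname{disc}(f)\le c'/N .$$
*For large $\lambda$, the lower bound holds for every $f\in\mathcal H^L$ with $\|f\|\le\lambda/2$ and $\max_i\xi_i(f)\le1/2$.*

Thus no separating classifier within this norm budget mixes the labels better than MU-SVM, up to a constant factor.

**Corollary 2.** *In the setting of Theorem 2, almost surely, for every Borel set $B$ and every class $l$,*
$$\mu(B\cap R_l)\longrightarrow\mu(B)/L .$$
*On any test distribution whose inputs have a density with respect to $\mu$, the accuracy tends to $1/L$.*

**Proof** See Appendix A.3.

Every class receives an equal share of every part of the universum, however few or remote its training samples are.

### 3.3 Choice of the universum loss

An insensitive zone destroys this property.

**Corollary 3.** *Under Assumptions 1 and 2, let $\nu=\mu_m$. Suppose that no training point lies in the support of $\mu$, and that $\phi$ vanishes near $0$, as it does for any fixed $\Delta>0$. Then $\liminf_m\operatorname{disc}(f)>0$ almost surely.*

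**Proof** See Appendix A.3.

The losses we consider next do drive the universum scores to zero. Let $u=e_1-\frac1L(1,\dots,1)$.

**Definition 2** (Loss categories).

- *Type 1.* $\phi(v)=\max_{q\in\Pi}\langle q,v\rangle\not\equiv0$, where $\Pi$ is a finite, permutation invariant set of zero-sum vectors. Put $p(\phi)=\phi(-u)/(\phi(u)+\phi(-u))$.
- *Type 2.* $\phi$ is a $C^3$ universum loss with nonzero Hessian at $0$. Put $p(\phi)=1/2$.

**Theorem 3.** *Let $L\ge3$ and let $\phi$ be of Type 1 or 2.*

*(a) We have $p(\phi)\ge1/L$, with equality if and only if $\phi$ is a positive multiple of $\phi_0$.*

*(b) Take $d=1$, $K(x,x')=e^{-(x-x')^2/2}$ and $C=\infty$. Let $\mu$ have density proportional to $e^{x^2}\sqrt{1-x^2}$ on $[-1,1]$. Give class 1 the single training point $x_1=2$, and class $l\ge2$ the single point $x_l=-D-l$. For every $\varepsilon>0$ there are $D>1$ and a sequence $\lambda_j\to\infty$ such that, at each $\lambda=\lambda_j$, the solution with $\nu=\mu_m$ almost surely satisfies*
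$$\Big|\lim_{m\to\infty}\mu(R_1)-p(\phi)\Big|\le\varepsilon .$$

**Proof** See Appendix A.4.

Letting $\lambda$ run slowly enough through the $\lambda_j$ respects Assumption 2. Hence, among losses of Types 1 and 2, **Corollary 2 holds in general exactly for the multiples of $\phi_0$**. Table 1 gives examples, all combined with the same hard margin training constraints.

*Table 1: Share of the universum given to class 1 in Theorem 3.*

| Universum loss | $p(\phi)$ |
|---|---|
| MU-SVM: maximum minus mean | $1/L$ |
| Equation (2) of [1] at $\Delta=0$: maximum minus minimum | $1/2$ |
| Variance of the scores | $1/2$ |
| Cross-entropy to uniform [7, 8], minus $\log L$ | $1/2$ |
| Mean minus minimum | $1-1/L$ |

## 4 Relation to the Empirical Results

We report no new experiments. The flat frequency plots in [1] come from its Algorithm 1, and Theorems 1 and 2 give a mechanism for them at $\Delta=0$. By Theorem 3, the formulation first written down in [1] does not share this guarantee.

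Theorem 2 concerns a large universum in a fixed dimension, and its constants depend on $d$. It does not cover the sample sizes of [1], where $m<d$. Theorem 1 holds at those sizes, but it is informative only when few universum samples are tied.

Corollary 2 also carries a warning. Wherever the universum overlaps the real classes, a large $\lambda$ at $\Delta=0$ drives the accuracy to chance, although the training error is zero.

## 5 Conclusions

With a Gaussian kernel and $\Delta=0$, MU-SVM asymptotically guesses at random on the universum, locally as well as globally, and at the best possible rate. Small scores alone do not cause this. With three or more classes, every other loss of Type 1 or 2 can keep favoring one class. The distribution of labels on unseen universum samples when $m<d$ remains open.

## References

[1] S. Dhar, N. Ramakrishnan, V. Cherkassky, M. Shah. Universum learning for multiclass SVM. arXiv:1609.09162, 2016.

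[2] S. Dhar, V. Cherkassky, M. Shah. Multiclass Universum SVM. arXiv:1808.08111, 2018.

[3] S. Dhar, V. Cherkassky, M. Shah. Multiclass learning from contradictions. NeurIPS, 2019.

[4] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[5] J. Weston, R. Collobert, F. Sinz, L. Bottou, V. Vapnik. Inference with the Universum. ICML, 2006.

[6] K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. JMLR, 2001.

[7] X. Zhang, Y. LeCun. Universum prescription: regularization using unlabeled data. AAAI, 2017.

[8] D. Hendrycks, M. Mazeika, T. Dietterich. Deep anomaly detection with outlier exposure. ICLR, 2019.

[9] A. Meinke, M. Hein. Towards neural networks that provably know when they don't know. ICLR, 2020.

[10] R. Koenker, G. Bassett. Regression quantiles. Econometrica, 1978.

[11] I. Takeuchi, Q. Le, T. Sears, A. Smola. Nonparametric quantile estimation. JMLR, 2006.

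[12] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.

[13] G. Carlier, V. Chernozhukov, A. Galichon. Vector quantile regression: an optimal transport approach. Ann. Statist., 2016.

[14] Y. Zhou et al. MaxSup: overcoming representation collapse in label smoothing. NeurIPS, 2025.

[15] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory, 2006.

[16] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. J. Complexity, 2011.

[17] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv., 1973.

[18] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[19] A. Ismailov. Lower bounds on the measure of the support of positive and negative parts of trigonometric polynomials. arXiv:2302.05308, 2023.

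## A Proofs

The letter $c$ denotes positive constants that do not depend on $m$ or $\lambda$ and may change from line to line.

### A.1 Proof of Theorem 1 and Corollary 1

We first allow any positively homogeneous universum loss $\phi$. Let $\beta=\max_i|h(x_i)|$ and $f^t=(1+t\beta)f+t\,he_l$ for $t\ge0$. For $k\ne y_i$,
$$1+f^t_k(x_i)-f^t_{y_i}(x_i)\le(1+t\beta)\big(1+f_k(x_i)-f_{y_i}(x_i)\big),$$
so $\xi_i(f^t)\le(1+t\beta)\xi_i(f)$. Also $\phi(f^t)=(1+t\beta)\,\phi\big(f+\frac{t}{1+t\beta}he_l\big)$.

Insert these in $J(f^t)\ge J(f)$ and take the right derivative at $t=0$, using dominated convergence. The coefficient of $\beta$ is $\|f\|^2+C\sum_i\xi_i+\lambda\int\phi(f)\,d\nu\le2V$. Hence, with $\phi'$ the directional derivative,
$$\lambda\int\phi'(f;he_l)\,d\nu\ge-2V\beta-\sqrt{2V}\,\|h\|. \tag{2}$$

For $\phi_0$ the integrand is $(\mathbb 1_{R_l}-1/L)h+\mathbb 1_{E_l}[h]_+$. Applying (2) to $h$ and $-h$ gives the theorem. If $K-1$ is a kernel, the constant function $1$ has norm at most $1$, which gives the corollary. ∎

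### A.2 Polynomial estimates for the Gaussian kernel

Rescale so that $\gamma=1/2$, and put $G(x)=e^{-|x|^2/2}$. By [15], $\mathcal H$ consists of the functions $g=G\sum_\alpha g_\alpha x^\alpha$ with $\|g\|^2=\sum_\alpha\alpha!\,g_\alpha^2<\infty$. Truncating this series is a standard device [16].

Let $Q\supseteq[-1,1]^d$ be a centered cube containing the support of $\mu$. We use repeatedly that $e^{cN}=\lambda^{o(1)}$, and that $(cM)^M=\lambda^{\theta+o(1)}$ when $M\sim\theta N$.

**Lemma 1.**

*(a) If $P$ is a polynomial of degree at most $M$, where $M\ge1$, then $\|GP\|\le(cM)^{M/2}\sup_{[-1,1]^d}|P|$.*

*(b) For $g\in\mathcal H$ and large $M$, the Taylor polynomial $P$ of $g/G$ of degree $M$ satisfies $\sup_Q|g/G-P|\le\|g\|(c/M)^{M/2}$. If $\lambda$ is large, $\|g\|\le\lambda$ and $M\ge7N$, this error is at most $\tau:=M^{-M/6}\le1/\lambda$.*

*(c) If in addition $\sup_Q|g|\ge1/2$, then for all $t>0$,*
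$$\mu(|P|\le t)\le ct^{1/M},\qquad\mu(|g|\le t)\le c\,(t^{1/M}+M^{-1/6}).$$

*Proof.* (a) Bernstein's growth inequality, applied in each variable, bounds $|P|$ on the unit torus by $3^{dM}\sup_{[-1,1]^d}|P|$. Now use Parseval's identity and $\alpha!\le M^M$.

(b) By Cauchy–Schwarz, $F=g/G$ is entire and $|F(z)|\le\|g\|e^{|z|^2/2}$. Let $r=\max_Q|x|$. Apply Cauchy's estimate to $t\mapsto F(tx)$ on the circle $|t|=\sqrt M/r\ge2$. The homogeneous part of degree $j$ is then at most $\|g\|e^{M/2}(r/\sqrt M)^j$ on $Q$. Sum over $j>M$. The second claim follows from $(c/M)^{M/2}\le M^{-M/3}$ and $M^{M/6}\ge\lambda$.

(c) The Remez inequality of Brudnyi and Ganzburg [17] states that
$$\sup_Q|P|\le(4d\operatorname{vol}Q/\operatorname{vol}E)^M\sup_E|P|$$
for measurable $E\subseteq Q$ of positive volume. Here $\sup_Q|P|\ge1/4$ and $\mu$ has bounded density, which gives the first bound. The second follows because $|g|\le t$ implies $|P|\le ct+\tau$ on $Q$. ∎

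### A.3 Proof of Theorem 2 and Corollaries 2 and 3

Choose $Q$ to contain the training points too. The proof has four steps.

*First, we control the sampling error.* Let $M=\lfloor m^{1/2d}\rfloor$. By Assumption 2, $N=O(\log m)$, so $M\ge7N$ for large $m$. The span of $1/G$ and the polynomials of degree at most $M$ has dimension $O(\sqrt m)$. Therefore the intersections of at most $L$ sets $\{w>0\}$, with $w$ in this span, form a class of VC dimension $O(\sqrt m)$.

By the Vapnik–Chervonenkis inequality [4], the probability that $\mu_m$ and $\mu$ differ by more than $m^{-1/5}$ on some such set is at most $(2m)^{c\sqrt m}e^{-cm^{3/5}}\le m^{-2}$. We work on the complementary event. Integrating over the level sets $\{\pm P-t/G>0\}$ gives
$$\Big|\int_R GP\,d(\mu_m-\mu)\Big|\le2m^{-1/5}\sup_Q|GP| \tag{3}$$
whenever $\deg P\le M$ and $R$ is cut out by at most $L-1$ strict polynomial inequalities of degree at most $M$.

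*Second, we bound the objective.* Let $k$ be odd and let $T_k$ be the Chebyshev polynomial. Put
$$B_i(x)=\Big(\frac{T_k(t)}{kt}\Big)^2,\qquad t=\frac{|x-x_i|}{\operatorname{diam}Q}.$$
This is a polynomial in $x$ of degree less than $2k$. It satisfies $B_i(x_i)=1$ and $0\le B_i\le\min\{1,(kt)^{-2}\}$ on $Q$, so $\int B_i\,d\mu\le c/k$. For large $k$ the scores
$$f^\circ_l=2\sum_{i:\,y_i=l}GB_i/G(x_i)$$
have zero slack. Take $k\sim N/8$. Lemma 1(a) and (3) give
$$V\le J(f^\circ)\le\lambda^{1/4+o(1)}+c\lambda/N\le c\lambda/N .$$
Thus the solution has $\|f\|\le\sqrt\lambda$ and $\xi_i\le V/C\le1/2$. In particular the training error is zero.

*Third, we prove the upper bound.* For $k\ne l$, the difference $f_l-f_k$ is at least $1/2$ at a training point of class $l$. So all parts of Lemma 1 apply to it. Let $P_{lk}$ be the polynomial given by Lemma 1(b), and put
$$\tilde R_l=\bigcap_{k\ne l}\{P_{lk}>0\},\qquad Z=\bigcup_{l}\bigcup_{k\ne l}\{|P_{lk}|<2\tau\}.$$
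On $Q\setminus Z$ there are no ties, and $R_l$ agrees with $\tilde R_l$. Lemma 1(c) gives $\mu(Z)\le cM^{-1/6}$. With the first step, $\mu(Z)+\mu_m(Z)=o(1/N)$.

Let $h$ be as in Definition 1. Jackson's theorem, applied to the Lipschitz function $h/G$ on $Q$, gives a polynomial $P$ of degree at most $N/4$ with $\sup_Q|h-GP|\le c/N$. By Lemma 1(a), $\|GP\|\le\lambda^{1/8+o(1)}$. Theorem 1 now yields
$$\Big|\int(\mathbb 1_{R_l}-1/L)\,GP\,d\mu_m\Big|\le c\mu_m(Z)+c/N+\lambda^{-3/8+o(1)}\le c/N .$$
Replace in turn $R_l$ by $\tilde R_l$, then $\mu_m$ by $\mu$ using (3), then $\tilde R_l$ by $R_l$, and finally $GP$ by $h$. Each change costs $O(1/N)$, uniformly in $h$.

*Finally, we prove the lower bound.* Let $\|f\|\le\lambda/2$ and $\max_i\xi_i(f)\le1/2$. The differences $f_l-f_k$ are analytic and nonzero, so ties are $\mu$-null and some class has $\mu(R_l)\ge1/L$. Construct $\tilde R_l$ and $Z$ as above, now with $M=\lceil7N\rceil$.

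For $0<\rho\le1$, let $h(x)$ be the average of $\mathbb 1_{\tilde R_l}$ over $x+[0,\rho]^d$. Then $0\le h\le1$ and $h$ is $(\sqrt d/\rho)$-Lipschitz. The indicator has at most $LM$ jumps on each line parallel to an axis. Translating one coordinate at a time therefore gives $\int|h-\mathbb 1_{\tilde R_l}|\,d\mu\le c\rho M$. Hence
$$\int(\mathbb 1_{R_l}-1/L)h\,d\mu\ge\frac{L-1}{L^2}-c\rho M-cM^{-1/6}.$$
Take $\rho$ to be a small constant multiple of $1/N$, and test with $\rho h/\sqrt d$. This proves Theorem 2.

For Corollary 2, Borel–Cantelli gives $\operatorname{disc}(f)\to0$ almost surely. Bounded Lipschitz functions are dense in $L^1(\mu)$, so $\int_{R_l}w\,d\mu\to\frac1L\int w\,d\mu$ for all $w\in L^1(\mu)$. For the first claim take $w=\mathbb 1_B$. For the second, take the joint density of the test input and the label $l$, and sum over $l$.

For Corollary 3, a large *fixed* $k$ makes $\phi(f^\circ)$ vanish on the support of $\mu$. So $V$ and $\|f\|$ stay bounded, and the slacks tend to zero. Apply the lower bound with a large constant in place of $\lambda$. ∎

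### A.4 Proof of Theorem 3

Put $\kappa=|u|^2=1-1/L$ and $\psi(t)=\phi(tu)$. For Type 1, let
$$a=\phi(u)=\max_{q\in\Pi}q_1,\qquad b=\phi(-u)=-\min_{q\in\Pi}q_1 .$$
Both are positive. Averaging a vector with $q_1=a$ over the permutations of $2,\dots,L$ gives $(a/\kappa)u$. By symmetry, for zero-sum $v$,
$$\phi(v)\ge(a/\kappa)\max_lv_l . \tag{4}$$
For Type 2, symmetry makes the Hessian at $0$ a positive multiple of the projection onto zero-sum vectors. In both cases, $\phi(v)\ge c\min\{|v|,|v|^2\}$ for zero-sum $v$.

**Part (a).** Type 2 is immediate. For Type 1, a vector of $\Pi$ with $q_1=a$ sums to zero and has all entries at least $-b$. Hence $a\le(L-1)b$, which says $p(\phi)\ge1/L$.

If equality holds, that vector is $bLu$. Every zero-sum vector with entries at least $-b$ is a convex combination of the permutations of $bLu$. So $\phi=bL\phi_0$. Conversely, $p(\phi_0)=1/L$.

**Part (b).** We work with $\nu=\mu$ until the last step. Let $I=[-1,1]$, $Q=[-2,2]$ and $p=p(\phi)$. Constants do not depend on $D$, but the $o(\cdot)$ terms, taken as $\lambda\to\infty$, may.

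We record two consequences of Lemma 1 with $M=\lceil7N\rceil$, for functions with $\|g\|\le\lambda$. If $|g(2)|\ge1/2$ and $t\le1$, then
$$\mu(|g|\le t)\le ct^{1/(8N)}+o(1). \tag{5}$$
Next, expanding in the Chebyshev polynomials $U_j$ of the second kind, with $|U_j|\le j+1$, shows that $\sup_I|P|\le cM^3\int|P|\,d\mu$ when $\deg P\le M$. Thus
$$\sup_I|g|\le cN^3\Big(\int|g|\,d\mu+1/\lambda\Big). \tag{6}$$

*Step 1: keep only the training point $x_1$.* Let $s=s_\lambda$ minimize
$$J_1(s)=\tfrac\kappa2\|s\|^2+\lambda\int\psi(s)\,d\mu\quad\text{subject to }s(2)\ge1,$$
and let $V_1$ be the minimum. By scaling, $s(2)=1$.

Averaging a zero-sum $f$ over the permutations of $2,\dots,L$ gives $gu$, where $g=f_1/\kappa$. This increases neither the norm nor, at any point, the loss. Moreover $g(2)$ is the mean of the $L-1$ margins $f_1(2)-f_l(2)$. So $su$ solves the multiclass problem that has only the constraints at $x_1$.

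The competitor $G(x)(x/2)^k/G(2)$ with $k=\lfloor N/4\rfloor$ gives $V_1\le\lambda e^{-cN}$, and so $\|s\|\le\sqrt\lambda$. By (5), $|s|\ge e^{-cN}$ on at least half of the mass of $\mu$, for a large constant $c$. Put $\sigma=\sup_I|s|$. These facts, (6) and the lower bound on $\phi$ give constants $c_0,c_1>0$ with
$$V_1/\lambda,\ \sigma\ \in\ [e^{-c_0N},\,e^{-c_1N}]. \tag{7}$$

Since $s\ne0$ almost everywhere, $J_1$ is Gateaux differentiable at $s$. The Lagrange condition is
$$\kappa\langle s,h\rangle=\alpha h(2)-\lambda\int\psi'(s)h\,d\mu\qquad(h\in\mathcal H). \tag{8}$$
Taking $h=s$ gives $\alpha=\kappa\|s\|^2+\lambda\int\psi'(s)s\,d\mu>0$.

*Step 2: $\mu(B\cap\{s>0\})\to p\,\mu(B)$ for every Borel set $B$.*

For Type 1, $\alpha\le2V_1=o(\lambda)$. By (8), the bounded functions $\psi'(s)=(a+b)\mathbb 1_{\{s>0\}}-b$ have vanishing integrals against each fixed $h\in\mathcal H$. The claim follows because $\mathcal H$ is dense in $L^1(\mu)$.

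For Type 2, we show that $s$ occupies a narrow band of frequencies. (The sign sets of trigonometric polynomials with restricted spectrum are studied in [19].) Fix $0<\eta<1/2$, and on $[0,\pi]$ put
$$S(\theta)=(2-\cos\theta)\,\sin\theta\;(s/G)(\cos\theta).$$
By the choice of $\mu$, the $j$-th sine coefficient of $S$ is a fixed multiple of $\int sh_j\,d\mu$, where $h_j(x)=G(x)(2-x)U_{j-1}(x)$. Note that $h_j(2)=0$ and $\int|h_j|\,d\mu\le c$.

For $j\le(1-\eta)N$, Lemma 1(a) gives $\|h_j\|\le\lambda^{(1-\eta)/2+o(1)}$. Then (8) gives $|\int\psi'(s)h_j\,d\mu|\le\lambda^{-\eta/3}$. We have $\psi'(s)=\psi''(0)s+O(\sigma^2)$ on $I$, and $\lambda^{-\eta/3}=o(\sigma^2)$ by (7). So these sine coefficients are $O(\sigma^2)$.

By Lemma 1(b), truncating $s/G$ at degree $\lceil(1+\eta)N\rceil$ also costs at most $\lambda^{-\eta/3}$. The truncation turns $S$ into a sine polynomial. Deleting its low frequencies leaves
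$$S(\theta)=\operatorname{Im}\big(e^{ik_0\theta}A(e^{i\theta})\big)+O(N\sigma^2),$$
where $k_0=\lceil(1-\eta)N\rceil$ and $A$ is a polynomial of degree at most $3\eta N$.

By (6), $\sup|S|\ge c\int|s|\,d\mu\ge c\sigma/N^3$. By (7), the error term is therefore at most $e^{-2c_2N}\|A\|_\infty$. Here the norm is taken on the unit circle, and $c_2>0$ does not depend on $\eta$.

Jensen's formula for each linear factor shows that $\log(\|A\|_\infty/|A|)\ge0$ has mean at most $3\eta N\log2$ on the circle. So $|A|\ge e^{-c_2N}\|A\|_\infty$ outside a set of length $O(\eta)$. Let $\omega(\theta)=\arg A(e^{i\theta})$. Outside that set, $S$ has the sign of $\sin(k_0\theta+\omega)$ whenever this sine exceeds $e^{-c_2N}$ in modulus.

Each linear factor of $A$ contributes $O(1)$ jumps and $O(1)$ total variation to $\omega$. Let $F$ be a $2\pi$-periodic step function with mean zero and $|F|\le1$, and let $\Phi$ be its primitive, which is bounded. Almost everywhere,
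$$k_0F(k_0\theta+\omega)=\frac{d}{d\theta}\Phi(k_0\theta+\omega)-F(k_0\theta+\omega)\,\omega'.$$
Hence the integral of $F(k_0\theta+\omega)$ over any subinterval of $[0,\pi]$ is $O(\eta)$.

Take for $F$ the centered indicators of $\{\sin>\pm e^{-c_2N}\}$. Then $\{S>0\}$ fills half of each subinterval, up to an error $O(\eta)+o(1)$. Since $\eta$ is arbitrary, $\mathbb 1_{\{S>0\}}\to1/2$ against every integrable function. This proves the claim.

*Step 3: along a sequence $\lambda_j\to\infty$, we have $s<0$ on $(-\infty,-1)$.*

Suppose $s$ changes sign $k$ times in $(-1,1)$. Take $h=K(z,\cdot)$ in (8). This expresses $(s/G)(z)$ as $\int e^{zx}\,d\pi(x)$, where $\pi$ has a density of sign opposite to $s$ on $I$ and an atom at $2$. So $\pi$ has at most $k+1$ sign changes.

By the Descartes–Laguerre rule [18], such a transform has at most $k+1$ real zeros, counted with multiplicity. (Multiplying by $e^{-x_0z}$ and differentiating removes a sign change of $\pi$ at $x_0$; now use Rolle's theorem and induction.) A multiple zero would raise the count to at least $k+2$. Thus, for every $\lambda$, all real zeros of $s$ are simple, and at most one lies outside $(-1,1)$.

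By strong convexity, $s_\lambda$ is continuous in $\lambda$ in the norm of $\mathcal H$, and hence locally in $C^1$. Let $z(\lambda)$ count its zeros in $[-1,2]$. This count is constant near any $\lambda$ with $s_\lambda(-1)\ne0$. Near any other $\lambda$, it takes only the values $z(\lambda)$ and $z(\lambda)-1$. Since $0<p<1$, Step 2 gives $z(\lambda)\to\infty$.

For $j>z(1)$ put $\lambda_j=\inf\{\lambda\ge1:z(\lambda)\ge j\}$. The preceding remarks give $\lambda_j\to\infty$, $z(\lambda_j)=j$ and $s_{\lambda_j}(-1)=0$. The point $-1$ is then the only zero outside $(-1,1)$. So $s_{\lambda_j}$ has sign $(-1)^j$ on $(-\infty,-1)$. From now on, $\lambda$ runs through the $\lambda_j$ with $j$ odd.

*Step 4: restore the other training points.* Let $\delta=D^{-N/6}$ and $k=\lfloor N/4\rfloor$. Let $\ell_l$ be the Lagrange polynomial equal to $1$ at $x_l$ and $0$ at the other training points. Put
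$$\tilde f=su+\sum_{l\ge2}b_le_l,\qquad b_l(x)=\frac{G(x)}{G(x_l)}\Big(\frac x{x_l}\Big)^k\ell_l(x).$$
Since $s(x_l)<0$ for $l\ge2$, the function $\tilde f$ meets all the margin constraints. Also $\|b_l\|\le\lambda^{1/8+o(1)}$ and $\sup_I|b_l|=o(\delta)$. As $\phi$ is locally Lipschitz, the full solution $f$ satisfies
$$V_1\le V=J(f)\le V_1+\lambda\delta. \tag{9}$$

*Step 5: for large $D$, we have $|\mu(R_1)-p|\le cD^{-1/144}+o(1)$.*

For Type 2, (6), (7) and (9) show that $f$ and $su$ tend to zero uniformly on $I$. Near zero, $\phi$ is strongly convex on zero-sum vectors. The midpoint of $f$ and $su$ meets the constraints at $x_1$, so its objective in the problem of Step 1 is at least $V_1$. With (9), this gives $\int|f-su|^2\,d\mu\le c\delta$.

By Markov's inequality and (5), we have $|f-su|\le\delta^{2/5}$ and $|s|>\delta^{1/3}$ outside a set of measure at most $cD^{-1/144}+o(1)$. Where both hold, $R_1$ agrees with $\{s>0\}$. Step 2 completes this case.

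For Type 1, let $g=f_1/\kappa$. Since $g(2)\ge1$, homogeneity gives $J_1(g)\ge g(2)V_1$. So (9) implies
$$(g(2)-1)V_1+\lambda\int\big(\phi(f)-\psi(g)\big)\,d\mu\le\lambda\delta, \tag{10}$$
where the first term and the integrand are nonnegative. If $D>e^{6c_0}$, then (7) gives $g(2)\to1$. The margins at $x_1$ are all at least $1$ and have mean $g(2)$, so $f(2)\to u$.

Consider the vectors $e_1-e_l$ for $l\ge2$, and the vectors $q-(a/\kappa)u$ and $q+(b/\kappa)u$ for $q\in\Pi$. Let $W$ consist of those that are not orthogonal to $u$. Apply (5) to $\langle w,f\rangle/\langle w,u\rangle$ for each $w\in W$, and apply Markov's inequality to (10). We obtain a set $\Omega$ with $\mu(\Omega^c)\le cD^{-1/144}+o(1)$ on which
$$0\le\phi(f)-\psi(g)\le\delta^{1/2},\qquad|\langle w,f\rangle|>\delta^{1/3}\quad(w\in W).$$

Fix a point of $\Omega$, and let $q\in\Pi$ attain the maximum defining $\phi(f)$ there.

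- Suppose $g\ge0$. Then $\langle q-(a/\kappa)u,f\rangle=\phi(f)-\psi(g)$. So this vector is not in $W$, which means $q_1=a$. By (4), $\max_lf_l-f_1\le(\kappa/a)\delta^{1/2}$. Since $|f_1-f_l|>\delta^{1/3}$ for $l\ge2$, the point lies in $R_1$.
- Suppose $g<0$. The same argument with $q+(b/\kappa)u$ gives $q_1=-b$. The point is not in $R_1$, because $f_1$ is below the mean score.

Hence $\phi'(f;he_1)=\big((a+b)\mathbb 1_{R_1}-b\big)h$ on $\Omega$. Off $\Omega$, its modulus is at most $c|h|$. Fix $h\in\mathcal H$ with $|h-1|\le1/D$ on $I$, and apply (2) to $h$ and $-h$. Since $V=o(\lambda)$,
$$|(a+b)\mu(R_1)-b|\le cD^{-1/144}+o(1),$$
as claimed.

For either type, choose $D$ large and discard finitely many $\lambda_j$. Then $|\mu(R_1)-p|\le\varepsilon$.

*Step 6: pass to samples.* Fix $\lambda=\lambda_j$, and let $f^{(m)}$ be the solution with $\nu=\mu_m$. These solutions lie in a fixed ball of $\mathcal H^L$, which is bounded and equicontinuous on $I$. So the empirical universum term converges to its expectation uniformly on that ball, almost surely. Strong convexity gives $f^{(m)}\to f$ in norm, and hence uniformly on $I$. Each $f_1-f_l$ is analytic and nonzero, so its zero set is $\mu$-null. The measure of the region assigned to class 1 therefore converges to that of $f$. ∎
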